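# Blind Graph Matching Without Finding the Edges: A Sharp Threshold for Sparse Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind graph matching, two graphs are hidden and their nodes must be paired using filtered graph signals alone. Existing methods skip topology inference, but this leaves open whether a sparse graph can be matched from data that are too poor to reveal its edges. We settle this question for Gaussian signals on Erdős–Rényi graphs with $n$ nodes, mean degree $d=n^{\delta}$, $0<\delta<1/2$, and any constant positive edge correlation. The two Laplacian filters are unknown and may differ. Their power spectra are assumed smooth on the scale $d$, with nonzero slope at $d$. In terms of a normalized total sample size $r$, the matching threshold is $(1-\sqrt\delta)^2$ for $\delta\le 1/4$ and $1/2-\delta$ for $\delta\ge 1/4$. Above it, an exhaustive search recovers the whole permutation. Below it, no method matches a positive fraction of the nodes. Finding a positive fraction of the edges has the strictly larger threshold $1-\delta$, even when the permutation is given. Between the two thresholds, every node can be matched while almost no edge can be found.

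## I. Introduction

Graph matching asks for the correspondence between the nodes of two related graphs. When both graphs are observed, a classical approach compares their eigenvectors [2]. The information-theoretic limits of the observed problem are known for correlated Erdős–Rényi (ER) graphs [3], [4] and for Gaussian weights [4], [5].

Often only signals on the nodes are available. One can then infer each topology [6] and match the estimates. Liu, Scaglione and Wai [1] introduced *blind graph matching*, which pairs the nodes directly from the sample covariances. Their guarantee requires the two filters to order the graph frequencies identically. It uses at least order $n\log n$ signals, together with conditions on the spectral gaps.

Han, Rigollet and Stepaniants [7] found the minimax rate for aligning two Gaussian samples whose covariances agree up to a permutation. They showed that alignment takes fewer samples than covariance estimation at the same Frobenius accuracy. Their rate is a worst case over covariances, is determined up to constants, and requires more than $n^{3/2}$ samples for a Frobenius error below one.

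For a sparse graph, however, finding the edges is much easier than estimating a general covariance matrix. These results therefore leave open the question behind [1]: *can the nodes be matched when no method can infer the topology, and how many signals does this save?*

The answer turns out to be the boundary of Ingster [8] and Donoho and Jin [9] for detecting sparse normal mixtures. Related limits are known for detecting dependence between two aligned sequences of test statistics [10], and for recovering a hidden sparse graph from independent edge weights [11]. In our problem the alignment is unknown. Moreover, the entries of a sample covariance are dependent, and its rank may be far below $n$.

### A. Contributions

We consider Gaussian signals on correlated ER graphs with mean degree $n^{\delta}$, $0<\delta<1/2$, and filters that satisfy the smoothness condition in Assumption 1.

- We give an estimator that recovers the permutation exactly above an explicit threshold. It needs neither the filters nor a common frequency ordering. It searches over all permutations, and we do not claim a polynomial-time version.
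- We prove that below the same threshold every estimator matches only $o(n)$ nodes, even if it knows the filters.
- We determine the threshold for finding edges and show that it is strictly larger. For equally informative signal sets, matching needs fewer signals than learning each graph separately, by a factor that exceeds $2$, equals $6$ at $\delta=1/4$, and diverges as $\delta\to1/2$.

For the noiseless opinion-dynamics filter of [1], the matching threshold is of order $d^2\log n=o(n)$ signals.

Several tools are borrowed. The max–min criterion is in the spirit of $k$-core alignment [12]. Hermite expansions of inner-product kernel matrices appear in [13]. The converse uses the truncated second moment method, as in [8], [14].

### B. Organization and Notations

Section II explains the threshold in an idealized model. Section III gives the signal model and the estimator, and Section IV states and analyzes the limits. Section V evaluates the thresholds, and Section VI concludes. The longer proofs are in the appendices.

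We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, nuclear and entrywise maximum norms, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. We set $\Pi=I-\mathbf 1\mathbf 1^T/n$ and $x_+=\max\{x,0\}$. The letter $\xi$ denotes a standard normal variable. The notation $\tilde O(\cdot)$ hides a fixed power of $\log n$, and w.h.p. means with probability tending to one.

## II. Matching With Independent Edge Statistics

For $0<\delta<1/2$, define

$$
r^\star(\delta)=\begin{cases}(1-\sqrt\delta)^2,&\delta\le 1/4,\\ 1/2-\delta,&\delta\ge 1/4,\end{cases}
\qquad \tau=\min\{1,\,2-4\delta\}. \tag{1}
$$

The following calculation is only motivation. Suppose that each node pair of graph $i$ gives an independent normal statistic of unit variance. Its mean is $\sqrt{2r_i\log n}$ on edges and zero elsewhere. Put $r=r_1+r_2$, and keep a pair if it exceeds $\sqrt{2\tau(r_i/r)\log n}$ in both graphs.

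At a given node, about $n^{1-\tau}$ non-edges survive, with fluctuations of order $n^{(1-\tau)/2}$. The correct matching adds about $n^{\delta-(\sqrt\tau-\sqrt r)_+^2}$ common edges. It should therefore stand out when

$$
\delta-(\sqrt\tau-\sqrt r)_+^2>\frac{1-\tau}{2}. \tag{2}
$$

The two sides of (2) are equal at $r=r^\star(\delta)<\tau$. Hence (2) is equivalent to $r>r^\star(\delta)$. This equivalence is the only fact from the calculation that is used below.

## III. Blind Graph Matching

### A. System Model

Fix $\delta\in(0,1/2)$ and $s\in(0,1]$, and let $d=np=n^{\delta+o(1)}$. Independently for each pair of nodes in $[n]$, the pair is an edge of $\mathcal G_1$ with probability $p$, of $\mathcal G_2$ with probability $p$, and of both with probability $sp$. The case $s=1$ gives identical graphs.

Let $A^{(i)}$ and $L^{(i)}$ be the adjacency and Laplacian matrices. The signals are

$$
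y^{(i)}_m=\mathcal H_i(L^{(i)})x^{(i)}_m+w^{(i)}_m,\qquad m=1,\dots,M_i,
$$

where all $x^{(i)}_m\sim\mathcal N(0,I)$ and $w^{(i)}_m\sim\mathcal N(0,\sigma_i^2I)$ are independent. Before the second set of signals is observed, its nodes are relabeled by an independent uniform permutation $\pi^\star$. The task is to recover $\pi^\star$.

The signal covariance is $g_i(L^{(i)})$, where $g_i=\mathcal H_i^2+\sigma_i^2$ is the power spectrum. The filters and noise levels may depend on $n$.

**Assumption 1.** Each $g_i$ is three times continuously differentiable on $[d/2,2d]$. For a constant $K$,

$$
0<|g_i'(d)|\le \frac{K g_i(d)}{d},\qquad \sup_{[d/2,2d]}|g_i^{(j)}|\le \frac{K|g_i'(d)|}{d^{\,j-1}}\quad(j=2,3).
$$

**Example 1 (Low-pass filters).** For arbitrary noise levels, Assumption 1 holds for $(I+\alpha L)^{-1}$ with any $\alpha>0$. It also holds for $(I-\alpha L)^T$ with fixed $T\ge1$ and $0<\alpha d\le1/2$, and for $e^{-\alpha L}$ with $0<\alpha d=O(1)$.

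**Example 2 (High-pass filters).** It holds for any fixed positive power of $L$. One filter may be low-pass and the other high-pass.

Set $\theta_i=g_i'(d)/g_i(d)$ and $\mu_i=\sqrt{M_i}\,|\theta_i|$. We normalize the sample sizes by assuming

$$
\frac{M_i\theta_i^2}{2\log n}\to r_i\in(0,\infty),\qquad r=r_1+r_2. \tag{3}
$$

In particular, $M_i\ge d^2$ for large $n$. This model, Assumption 1 and (3) are in force throughout.

### B. The Matching Algorithm

**Algorithm 1.** The inputs are the signals and an integer $D$.

1. *Normalize.* Let $c_i$ be $\sum_m\|\Pi y_m^{(i)}\|^2/(M_i(n-1))$, rounded down to an integer power of $1+M_i^{-1/2}$. Replace each signal $y$ of graph $i$ by $c_i^{-1/2}\Pi y+\xi\mathbf 1/\sqrt n$, with a fresh $\xi$ each time. From the new signals form $Z^{(i)}=M_i^{-1/2}\sum_m y_m^{(i)}(y_m^{(i)})^T$.
2. *Choose thresholds.* Let $b_i$ be the empirical variance of the diagonal entries of $Z^{(i)}$. Let $\hat\tau$ be $2-4\log b_1/\log n$, clipped to $[0,1]$. Choose $t_i\ge0$ with $t_i^2=\lfloor 2\hat\tau\, b_i\log n/(b_1+b_2)\rfloor$.
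3. *Form the kernels.* Let $h_i(z)=\mathbb 1\{|z|>t_i\}-P_i(z)$. Here $P_i$ is the orthogonal projection of the indicator onto polynomials of degree at most $2D$, under the standard normal law.
4. *Match.* Split the nodes of $\mathcal G_1$ into two fixed halves, and let $V(u)$ be the half not containing $u$. Output

$$
\hat\pi\in\arg\max_{\pi}\ \min_{u}S_u(\pi),\qquad S_u(\pi)=\sum_{v\in V(u)}h_1\big(Z^{(1)}_{uv}\big)\,h_2\big(Z^{(2)}_{\pi(u)\pi(v)}\big). \tag{4}
$$

Step 3 deals with the dependence among the entries of $Z^{(i)}$. Each dependence is weak, but their sum over a row could exceed the signal. Removing the low-degree part of the kernel cancels them to high order.

## IV. Performance Analysis

### A. Structure of the Covariance

Give each edge of $\mathcal G_1\cup\mathcal G_2$ a *color*: common, first only, or second only. There are $\chi=1$ colors if $s=1$ and $\chi=3$ otherwise. For either graph, with the index $i$ suppressed, let $d_u$ be the degree of $u$ and put $\bar A=A-p\mathbf 1\mathbf 1^T$. Let $N$ be $A^2$ with its diagonal set to zero.

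Call $\mathbf G=(\mathcal G_1,\mathcal G_2)$ *typical* if both graphs satisfy

$$
\|\bar A\|\le\sqrt d\log n,\qquad \max_u|d_u-d|\le\sqrt d\log n,\qquad \|N\|_{\max}\le\log n,
$$

and the degree of every node in every color is within $\sqrt d\log n$ of its mean.

The pair is typical w.h.p. The degree bounds follow from Chernoff's inequality. The bound on $N$ fails with probability at most $n^2(np^2)^{\log n}$. The matrix Bernstein inequality [16] gives $\Pr(\|A-\mathbb EA\|\ge x)\le2n\exp(-x^2/(2d+2x/3))$.

Define

$$
B=L-d\Pi=\operatorname{diag}(d_u-d)-\bar A,\qquad C=g(dI+B)/g(d).
$$

Then $C\mathbf 1=\mathbf 1$, and $C$ agrees with $g(L)/g(d)$ on $\mathbf 1^\perp$.

**Lemma 1.** For a typical pair, each graph satisfies the following.

(a) We have $\|C-I\|=\tilde O(|\theta|\sqrt d)$ and $C_{uu}=1+\theta(d_u-d+\tilde O(1))$. For $u\ne v$, we have $C_{uv}=-\theta(A_{uv}+\tilde O(d^{-1/2}))$.

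(b) There is a positive diagonal matrix $Q$, with $Q_{uu}$ a function of $d_u$ alone, such that

$$
Q^{-1/2}CQ^{-1/2}=I+\Delta,\qquad \Delta=-\theta(\bar A+E).
$$

Here $\|E\|=\tilde O(1)$ and $\|E\|_{\max}=\tilde O(d^{-1/2})$. Moreover, for a nonnegative matrix $\Omega$,

$$
|E_{uv}|\le\tilde O\big(d^{-1/2}A_{uv}+d^{-1}N_{uv}\big)+\Omega_{uv},\qquad \|\Omega\|_F=\tilde O\big(d+\sqrt{n/d}\big). \tag{5}
$$

*Proof.* Since $\|B\|=\tilde O(\sqrt d)$, Taylor's theorem gives

$$
C=I+\theta B+\theta' B^2+R,\qquad |\theta'|\le K|\theta|/d,\qquad \|R\|=\tilde O(|\theta|d^{-1/2}).
$$

For $u\neq v$,

$$
(B^2)_{uv}=-(d_u+d_v-2d)\bar A_{uv}+N_{uv}+O(pd)=\tilde O(\sqrt d).
$$

Part (a) follows.

Let $Q$ be the diagonal part of $I+\theta B+\theta'B^2$. Its $u$-th entry depends only on $d_u$ and equals $1+\tilde O(d^{-1/2})$. The matrix $-(C-Q)/\theta-\bar A$ has norm $\tilde O(1)$ and entries $\tilde O(d^{-1/2})$. Conjugating $\bar A$ by $Q^{-1/2}$ changes it by a matrix with the same two bounds. Finally, the formula for $(B^2)_{uv}$ gives (5) with $\Omega_{uv}=\tilde O(p)+2|R_{uv}/\theta|$. ∎

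### B. Exact Matching Above the Threshold

Take deterministic thresholds with $t_i^2=(2\tau r_i/r+o(1))\log n$. Define

$$
m_i=\mathbb E\,h_i(\mu_i+\xi),\qquad \gamma=d\,m_1m_2,\qquad \eta=d^{-1/5}.
$$

The next lemma controls one score in (4).

**Lemma 2.** Suppose that $r>r^\star(\delta)$. Let $|V|\le n$, and let $a^{(i)}_v\in\{0,1\}$ satisfy $\sum_{v\in V} a_v^{(i)}\le2d$. Let $(z_v^{(i)})_{v\in V,\,i=1,2}$ be jointly Gaussian. Assume that each mean is within $\eta$ of $\pm\mu_ia_v^{(i)}$, and that the covariance matrix is entrywise within $\eta$ of the identity. There is $D_0(\delta,r)$ such that, for each fixed $D\ge D_0$ and all large $n$, we have $\gamma>0$ and

$$
\Pr\Big(\Big|\sum_{v\in V}\big[h_1(z^{(1)}_v)h_2(z^{(2)}_v)-a^{(1)}_va^{(2)}_vm_1m_2\big]\Big|>\frac{s\gamma}{8}\Big)\le n^{-40}.
$$

*Proof.* See Appendix A. ∎

**Proposition 1.** If $r_1+r_2>r^\star(\delta)$, then Algorithm 1 with any fixed $D\ge D_0(\delta,r)$ satisfies $\Pr(\hat\pi=\pi^\star)\to1$.

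*Proof.* See Appendix B. ∎

### C. Impossibility Below the Threshold

We now allow the estimator to know all model parameters. The component of a signal along $\mathbf 1$ is independent of the remaining components, and its law does not depend on the graph. For impossibility results we may therefore take the signal covariances to be the matrices $C^{(i)}$.

We also reveal the *type* of every node, meaning its vector of $\chi$ color degrees, and the fact that $\mathbf G$ is typical. Typical pairs allow at most $(3\sqrt d\log n)^\chi\le n^{3/4}$ types. Call a sequence of $n$ types *admissible* if

$$
\Pr(\mathbf G\text{ is typical and has these types})\ge(4\sqrt d\log n)^{-\chi n}. \tag{6}
$$

Typical pairs with inadmissible types have total probability at most $(3/4)^n$.

Fix an admissible sequence, and let $\nu$ be the conditional law of $\mathbf G$. The types determine the matrices $Q^{(i)}$ of Lemma 1. Let $\mathbb Q$ be the law of independent centered Gaussian signals with covariances $Q^{(i)}$. Let $\Lambda_{\mathbf G}$ be the density, relative to $\mathbb Q$, of the signals before relabeling.

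For two pairs $\mathbf G,\mathbf G'$, let $k(\mathbf G,\mathbf G')$ be the number of edges in $(\mathcal G_1\cap\mathcal G_1')\cup(\mathcal G_2\cap\mathcal G_2')$. It is at most $2nd$. Define

$$
\kappa_\beta(r)=2r-(\sqrt r-\sqrt\beta)_+^2,
$$

which is strictly increasing in $r$.

**Lemma 3.** Take either $k_0=n/\log n$ and a constant $\beta>\delta$, or $k_0=nd/\log n$ and a constant $\beta>0$. There are events $\mathcal T_{\mathbf G}$ with $\Pr(\mathcal T_{\mathbf G}\mid\mathbf G)\to1$ for which

$$
J_k=\mathbb E_{\mathbf G,\mathbf G'\sim\nu}\Big[\mathbb 1\{k(\mathbf G,\mathbf G')=k\}\ \mathbb E_{\mathbb Q}\big[\mathbb 1_{\mathcal T_{\mathbf G}}\Lambda_{\mathbf G}\Lambda_{\mathbf G'}\big]\Big]
$$

satisfies $\log J_k\le O(k\log n+n)$ for all $k$. For $k\ge k_0$,

$$
\log J_k\le(\kappa_\beta(r)+o(1))\,k\log n-k\log(k/d^2)+O(n\log\log n). \tag{7}
$$

Here $\mathbf G$ and $\mathbf G'$ are independent. All bounds are uniform in $\mathbf G$, in $k$ and in the admissible sequence.

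*Proof.* See Appendix C. ∎

**Proposition 2.** If $r_1+r_2<r^\star(\delta)$, then for every estimator $\hat\pi$ and every $\varepsilon>0$,

$$
\Pr\big(|\{u:\hat\pi(u)=\pi^\star(u)\}|\ge\varepsilon n\big)\to0 .
$$

*Proof.* From (1), $\kappa_\delta(r^\star(\delta))=1-2\delta$. Choose $\beta>\delta$ with $\kappa_\beta(r)<1-2\delta$, and take $k_0=n/\log n$. For $k\ge k_0$ we have $\log(k/d^2)\ge(1-2\delta-o(1))\log n$. Thus the truncated density $\tilde\Lambda=\mathbb E_\nu[\mathbb 1_{\mathcal T_{\mathbf G}}\Lambda_{\mathbf G}]$ satisfies

$$
\mathbb E_{\mathbb Q}\tilde\Lambda^2\le\sum_kJ_k\le e^{O(n\log\log n)} .
$$

Given the types in both labelings, $\pi^\star$ is uniform over the type-preserving bijections and is independent of $\mathbf G$. If the signals before relabeling have law $\mathbb Q$, then the observed signals are independent of $\pi^\star$.

Within a type class of size $j$, a uniform bijection takes prescribed values at $l$ nodes with probability at most $(j-l)!/j!\le(e/j)^l$. Classes smaller than $n^{1/5}$ contain only $o(n)$ nodes in total. Let $\mathcal S$ be the event in the statement. A union bound over the set of correctly matched nodes gives

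$$
\mathbb Q(\mathcal S)\le(2e)^n\,n^{-(\varepsilon-o(1))n/5}.
$$

By the Cauchy–Schwarz inequality,

$$
\Pr(\mathcal S)\le o(1)+\big(\mathbb Q(\mathcal S)\,\mathbb E_{\mathbb Q}\tilde\Lambda^2\big)^{1/2}\to0. \qquad ∎
$$

### D. Comparison With Topology Inference

**Proposition 3.** Suppose that $\pi^\star$ and the model parameters are given.

(a) If $r_1+r_2<1-\delta$, then any list of $O(nd)$ node pairs computed from the signals contains w.h.p. only $o(nd)$ edges of $\mathcal G_1\cup\mathcal G_2$.

(b) If $r_1+r_2>1-\delta$, then one can compute a list that w.h.p. contains all but $o(nd)$ common edges and only $o(nd)$ pairs outside $\mathcal G_1\cup\mathcal G_2$.

The same statements hold for $\mathcal G_i$ and its own signals alone, with $r_i$ in place of $r_1+r_2$.

*Proof.* (a) Since $\kappa_0(r)=r$, we can choose $\beta>0$ with $\kappa_\beta(r)<1-\delta$. With $k_0=nd/\log n$, (7) gives $\sum_{k\ge k_0}J_k\le e^{-cnd}$ for some $c>0$.

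Let $\mathbf G'$ be drawn from the posterior, and put $\bar\Lambda=\mathbb E_\nu\Lambda_{\mathbf G}$. The joint law of $\mathbf G$, $\mathbf G'$ and the signals has density $\Lambda_{\mathbf G}\Lambda_{\mathbf G'}/\bar\Lambda$ relative to $\nu\otimes\nu\otimes\mathbb Q$. Since $\Pr(\bar\Lambda<1/n)\le1/n$,

$$
\Pr\big(k(\mathbf G,\mathbf G')\ge k_0\big)\le \Pr(\mathcal T_{\mathbf G}^c)+\frac1n+n\sum_{k\ge k_0}J_k\to0 .
$$

Hence $\mathbb E\,k(\mathbf G,\mathbf G')=o(nd)$. If $p_e$ is the posterior probability that $e\in\mathcal G_i$, this gives $\mathbb E\sum_ep_e^2=o(nd)$. By Cauchy–Schwarz, a list of $O(nd)$ pairs contains $o(nd)$ edges of $\mathcal G_i$ in expectation. The statement for one graph follows by adding a small sample from the other.

(b) Normalize as in Algorithm 1 with $c_i=g_i(d)$, and choose $(1-\delta)/r<a<1$. List the pairs with $|Z_e^{(i)}|>\sqrt a\,\mu_i$ for both $i$. By Step 2 of Appendix B, outside an event of probability $n^{-\omega(1)}$, the two entries are conditionally independent Gaussians with means $\pm\mu_iA^{(i)}_e+o(1)$ and variances $1+o(1)$.

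A common edge is therefore listed with probability $1-o(1)$. A pair in neither graph is listed with probability at most $n^{-ar+o(1)}=o(p)$. Markov's inequality completes the proof. For one graph, use only its own test. ∎

**Remark 1 (Matching without edges).** We have $r^\star(\delta)<1-\delta$ for every $\delta\in(0,1/2)$. Between these values, Algorithm 1 matches all nodes. Yet even after the two data sets have been aligned and pooled, a list of comparable size to the edge set captures only a vanishing fraction of it.

**Remark 2 (Inexact matching).** Neither threshold depends on $s$. To first order, graphs that share any fixed positive fraction of their edges need as many signals as identical graphs.

## V. Numerical Values of the Thresholds

This section evaluates the formulas and reports no simulations. Let $r_1=r_2$. Matching needs $r_i>r^\star(\delta)/2$, while learning each graph from its own signals needs $r_i>1-\delta$.

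| $\delta$ | $r^\star(\delta)$ | $1-\delta$ | Sample size ratio $2(1-\delta)/r^\star(\delta)$ |
|---|---|---|---|
| $1/9$ | $4/9$ | $8/9$ | $4$ |
| $1/4$ | $1/4$ | $3/4$ | $6$ |
| $1/3$ | $1/6$ | $2/3$ | $8$ |
| $2/5$ | $1/10$ | $3/5$ | $12$ |
| $9/20$ | $1/20$ | $11/20$ | $22$ |

For noiseless filters $(I+\alpha_iL^{(i)})^{-1}$ with fixed $\alpha_i>0$, we have $|\theta_i|=(2+o(1))/d$. With $M$ signals per graph, the matching threshold is

$$
M=\big(\tfrac14+o(1)\big)\,r^\star(\delta)\,d^2\log n ,
$$

whatever the values of $\alpha_1$ and $\alpha_2$. At this sample size, both sample covariances have rank $o(n)$.

## VI. Conclusions

For Gaussian signals, smooth Laplacian filters and correlated ER graphs of mean degree $n^\delta$ with $0<\delta<1/2$, blind matching jumps from $o(n)$ correct nodes to exact recovery at $r^\star(\delta)$. Edges become recoverable only at $1-\delta$. Avoiding topology inference therefore gives a statistical gain in this model, and the size of the gain is now known exactly.

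Two questions remain open. The first is whether a polynomial-time method can match the nodes when $r<1-\delta$. The second is what happens for filters that vary on the scale $\sqrt d$, which Assumption 1 excludes.

## Appendix A: Proof of Lemma 2

Let $q_i=\Pr(|\xi|>t_i)=n^{-\tau r_i/r+o(1)}$. Each Hermite coefficient of fixed order of the indicator is $\tilde O(q_i)$, so

$$
|P_i(z)|\le\tilde O(q_i)(1+|z|)^{2D}.
$$

Gaussian tail estimates give

$$
\Pr(|\mu_i+\xi|>t_i)=n^{-(r_i/r)(\sqrt\tau-\sqrt r)_+^2+o(1)}.
$$

This exceeds $q_i$ by a power of $n$, so it equals $(1+o(1))m_i$. Thus $\gamma=n^{\delta-(\sqrt\tau-\sqrt r)_+^2+o(1)}$.

Put $W=nq_1q_2+4\gamma$. By (2), there is $c=c(\delta,r)>0$, independent of $D$, such that for large $n$

$$
W\ge1,\qquad \eta\gamma^2+W\le n^{-c}\gamma^2 . \tag{8}
$$

Fix an integer $\ell>41/c$, and set $D_0=\lceil10\ell/\delta\rceil$.

Let $X_v$ be the summand in the lemma. Let $\mathbb E_0$ refer to the ideal law, in which the coordinates are independent with unit variances and means exactly $\pm\mu_ia_v^{(i)}$. Since $h_i$ is even, $\mathbb E_0X_v=0$.

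Expand $\mathbb E(\sum_vX_v)^{2\ell}$. Each term involves at most $4\ell$ Gaussian coordinates. Expand their density relative to the ideal law in the perturbations of the mean and covariance, to order $D$. The term of order $j$ is a polynomial in the centered coordinates, of degree at most $2j$ and with coefficients $O(\eta^j)$. At a centered point $z$, the remainder is at most

$$
O(\eta^{D+1})(1+\|z\|)^{2D+2}e^{\|z\|^2/8},
$$

so its $L^2$ norm is $O(\eta^{D+1})$. By Cauchy–Schwarz, all remainders together contribute at most $n^{2\ell}\tilde O(\eta^{D+1})\le1$.

For each monomial in the expansion, the expectation under $\mathbb E_0$ factorizes over $v$. The factor at $v$ is $\tilde O(\beta_v^{(1)}\beta_v^{(2)})$, where $\beta_v^{(i)}$ is $m_i$ if $a_v^{(i)}=1$ and $q_i$ otherwise. These products sum over $v$ to at most $W$.

Now consider an index $v$ that occurs exactly once in a term.

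- If $a_v^{(1)}a_v^{(2)}=0$, its factor vanishes, because $h_i$ is orthogonal to all polynomials of degree at most $2D$.
- If $a_v^{(1)}a_v^{(2)}=1$, its factor vanishes unless the monomial contains a coordinate of $v$. Over such $v$, the products $\beta_v^{(1)}\beta_v^{(2)}$ sum to at most $2\gamma$.

A term with $l$ indices occurring once thus receives contributions only from orders $j\ge l/2$. It has at most $(2\ell-l)/2$ other indices. By (8),

$$
\mathbb E\Big(\sum_vX_v\Big)^{2\ell}\le1+\tilde O\Big(\max_{0\le l\le2\ell}(\sqrt\eta\,\gamma)^lW^{\ell-l/2}\Big)=\tilde O\big(n^{-c\ell}\gamma^{2\ell}\big).
$$

Markov's inequality proves the lemma. ∎

## Appendix B: Proof of Proposition 1

The algorithm is equivariant under relabeling of the second graph, so we take $\pi^\star$ to be the identity.

**Step 1: Properties of the graphs.** W.h.p. the pair is typical, and every node $u$ has $(1/2+o(1))sd$ common edges into $V(u)$. By Chebyshev's inequality, the empirical variance of each degree sequence is also $(1+o(1))d$ w.h.p.

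Let $j_u(\pi)=\sum_vA^{(1)}_{uv}A^{(2)}_{\pi(u)\pi(v)}$. We claim that, for a constant $C_0$, w.h.p. every $\pi$ that moves $k$ nodes satisfies

$$
\sum_{u:\ \pi(u)\ne u}j_u(\pi)\le C_0k. \tag{9}
$$

This is a form of the asymmetry of random graphs (compare [15]), and we prove it directly. At most $kn$ pairs meet a moved node, and at most $k/2$ of these are fixed by $\pi$. Suppose that $3j$ of the others have both $e$ and $\pi(e)$ in $\mathcal G_1\cup\mathcal G_2$. A greedy choice gives $j$ of them for which the $2j$ pairs $e,\pi(e)$ are distinct. This has probability at most

$$
\binom{kn}{j}(2p)^{2j}\le(4e\,knp^2/j)^j .
$$

For $j=\lceil3/(1-2\delta)\rceil k$, the bound is at most $n^{-(3-o(1))k}$. There are at most $n^k$ such permutations, so (9) follows. From now on we fix graphs with all these properties.

**Step 2: Conditional independence.** First take a deterministic normalizer $c$ with $g(d)/c=1+\tilde O(\sqrt{d/M})$, suppressing $i$. The normalized signals have covariance

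$$
\Sigma=\frac{g(d)}{c}\,C+\Big(1-\frac{g(d)}{c}\Big)\frac{\mathbf 1\mathbf 1^T}{n}.
$$

By Lemma 1(a), $\epsilon:=\|\Sigma-I\|=\tilde O(d^{-1/2})$. For $u\ne v$, the same lemma gives

$$
\sqrt M\,\Sigma_{uv}=-\operatorname{sgn}(\theta)\mu A_{uv}+\tilde O(d^{-1/2}).
$$

Realize the $n\times M$ signal matrix as $Y=\sqrt{1-\epsilon}\,X+U$. Here $X$ has independent standard normal entries, and $U$ is independent of $X$ with independent $\mathcal N(0,\Sigma-(1-\epsilon)I)$ columns. Entries of $U$ have variance at most $2\epsilon$. Write $Y_v$ and $U_u$ for rows. By Bernstein's inequality, with probability $1-n^{-\omega(1)}$,

$$
\frac{\langle U_u,Y_v\rangle}{\sqrt M}=\sqrt M\,\Sigma_{uv}+\tilde O(d^{-1/4})\quad(u\ne v),\qquad
\frac{\langle Y_v,Y_{v'}\rangle}{M}=\Sigma_{vv'}+\tilde O(M^{-1/2}) \tag{10}
$$

for all indices simultaneously.

For any fixed node set $V$, condition on $U$ and on the rows $Y_v$, $v\in V$. The vectors $(Z_{uv})_{v\in V}$, for $u\notin V$, are then independent and Gaussian. Their means are $\langle U_u,Y_v\rangle/\sqrt M$ and their covariances are $(1-\epsilon)\langle Y_v,Y_{v'}\rangle/M$. The part of (10) with $v,v'\in V$ is determined by the conditioning. It implies the hypotheses of Lemma 2 on means and covariances.

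**Step 3: Deterministic parameters.** Take deterministic thresholds as in Lemma 2. By Steps 1 and 2, all scores of the identity exceed $s\gamma/4$, except with probability $O(n^{-39})$.

Let $\pi$ move $k\ge2$ nodes. By (9), at least $k/2$ moved nodes have $j_u(\pi)\le2C_0$. At least $k/4$ of them lie in the same half. Let $V$ be the other half, and apply Step 2 to $V$ in the first graph and to $\pi(V)$ in the second.

The scores of these nodes are conditionally independent. By Lemma 2, each reaches $s\gamma/4$ with conditional probability at most $n^{-40}$. Hence

$$
\Pr\big(\text{(10) holds and }\min_uS_u(\pi)\ge s\gamma/4\big)\le n^{-10k}.
$$

Summing over $\pi$ shows that the identity is the unique maximizer in (4), except with probability $O(n^{-18})$.

**Step 4: Data-driven parameters.** By Lemma 1(a) and Chebyshev's inequality, the normalizer in Algorithm 1 satisfies $g_i(d)/c_i=1+\tilde O(\sqrt{d/M_i})$ w.h.p. Because of the rounding, this range contains only $\tilde O(\sqrt d)$ possible values. Thus (10) holds w.h.p. for all of them.

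Lemma 1(a) and (10) then give

$$
Z^{(i)}_{uu}=\text{const}+\operatorname{sgn}(\theta_i)\mu_i(d^{(i)}_u-d)+\tilde O(1),
$$

so $b_i=(1+o(1))\mu_i^2d$. It follows that $\hat\tau\to\tau$ and $b_i/(b_1+b_2)\to r_i/r$.

Since each $t_i^2$ is an integer, $(c_1,c_2,t_1,t_2)$ lies w.h.p. in a deterministic set of $\tilde O(d)$ tuples, each covered by Step 3. A union bound completes the proof. ∎

## Appendix C: Proof of Lemma 3

Primes refer to $\mathbf G'$. Both pairs are typical and have the same matrices $Q^{(i)}$. We multiply the signals by $(Q^{(i)})^{-1/2}$, so that $\mathbb Q$ is standard Gaussian and the covariance under $\mathbf G$ is $\Gamma=I+\Delta$. Let $k_i$ be the number of edges of $\mathcal G_i\cap\mathcal G_i'$.

**Step 1: Probability of an overlap.** Let $F$ be a set of pairs with maximum degree at most $3d$. Under the unconditioned graph law, all pairs of $F$ are edges of the union graph with probability at most $(2p)^{|F|}$.

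Condition on their colors. For $v=1,2,\dots$, expose the remaining pairs $\{v,w\}$ with $w>v$. If $v\le n-n/\log n$, there are at least $n/(2\log n)$ such pairs. The type of $v$ prescribes how many of them receive each color, and each prescribed number is $O(d)$. A binomial law of variance $\sigma^2$ has atoms of size $O(1/\sigma)$. Applying this once per color bounds the conditional probability by $\tilde O(d^{-\chi/2})$.

Multiplying over $v$ and dividing by (6) gives

$$
\nu(F\subseteq\mathcal G_1'\cup\mathcal G_2')\le(2p)^{|F|}e^{O(n\log\log n)}.
$$

The graph $\mathcal G_1\cup\mathcal G_2$ has at most $2nd$ edges. Therefore, for $k\ge1$,

$$
\Pr\big(k(\mathbf G,\mathbf G')=k\big)\le(4ed^2/k)^k\,e^{O(n\log\log n)}. \tag{11}
$$

**Step 2: Error terms.** Let $\mathcal R$ be the sum over $i=1,2$ of

$$
|\langle E,\bar A'\rangle|+|\langle E',\bar A\rangle|+\frac{\langle N,A'\rangle+\langle N',A\rangle}{d}+\frac{\langle N,N'\rangle+\operatorname{tr}\big((AA')^2\big)}{d^2}.
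$$

We claim that

$$
\log\mathbb E_{\nu\otimes\nu}\,e^{\lambda\mathcal R}=o(n)\qquad\text{whenever }0\le\lambda=\tilde O(1). \tag{12}
$$

Put $\lambda_0=d^{1/3}$. It suffices to show that each of the twelve terms $X$ of $\mathcal R$ satisfies

$$
\log\mathbb E_{\nu\otimes\nu}\,e^{\lambda_0X}\le O(n\log n)+\tilde O(\lambda_0d^2). \tag{13}
$$

Indeed, Hölder's and Jensen's inequalities then bound the left side of (12) by $\tilde O(n/\lambda_0+d^2)=o(n)$.

By symmetry we may omit the terms $|\langle E',\bar A\rangle|$ and $\langle N',A\rangle/d$. Fix $\mathbf G$. By (6), at the cost of a factor $e^{O(n\log n)}$, we may give $A'$ independent Bernoulli($p$) edges and restrict the expectation to typical $\mathbf G'$.

The term $\langle E,\bar A'\rangle$ equals $2\sum_eE_e(A_e'-p)-p\operatorname{tr}E$, and $2\lambda_0|E_e|\le1$. For $|x|\le1$ we have $\mathbb Ee^{x(A'_e-p)}\le e^{px^2}$. Since $\|E\|_F^2=\tilde O(n)$, the log moment generating function at $\pm\lambda_0$ is $\tilde O(\lambda_0^2d)$. This gives (13) for this term.

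The remaining terms are polynomials of degree at most two in the edges of $A'$, with nonnegative coefficients. Order the pairs, and assign each monomial to its last edge. Then $X=\sum_eA'_ex_e$, where $x_e\ge0$ depends only on $\mathbf G$ and on earlier edges of $A'$. Moreover,

$$
x_e\le O(1)\Big[\frac Nd+\frac{A+NA'+A'N+AA'A}{d^2}\Big]_e .
$$

For typical graphs, $(NA')_{uv}=\tilde O(d)$ and

$$
(AA'A)_{uv}\le\|\bar A'\|\sqrt{d_ud_v}+p\,d_ud_v=\tilde O(d^{3/2}).
$$

Hence $\lambda_0x_e\le1$. Taking row sums also gives $\sum_ex_e=O(nd)$.

Put $\hat x_e=\min\{1,\lambda_0x_e\}$. By successive conditioning,

$$
\mathbb E\prod_e\frac{e^{A'_e\hat x_e}}{1+p(e^{\hat x_e}-1)}=1 .
$$

On typical graphs, the numerators multiply to $e^{\lambda_0X}$. The denominators multiply to at most $\exp(2p\lambda_0\sum_ex_e)=e^{O(\lambda_0d^2)}$. This proves (13), and hence (12).

**Step 3: The Gaussian integral.** Use the identity

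$$
\Gamma^{-1}+\Gamma'^{-1}-I=\Gamma^{-1}(I-\Delta\Delta')\Gamma'^{-1}.
$$

For any event $\mathcal T$, it gives

$$
\mathbb E_{\mathbb Q}[\mathbb 1_{\mathcal T}\Lambda_{\mathbf G}\Lambda_{\mathbf G'}]=\Pr\nolimits_\Xi(\mathcal T)\prod_{i}\det(I-\Delta_i\Delta_i')^{-M_i/2}. \tag{14}
$$

Under $\Pr_\Xi$, the signals are independent centered Gaussians with covariances $\Xi_i=\Gamma_i'(I-\Delta_i\Delta_i')^{-1}\Gamma_i$.

Fix $i$, and expand

$$
-\log\det(I-\Delta\Delta')=\sum_{j\ge1}\frac1j\operatorname{tr}\big((\Delta\Delta')^j\big).
$$

For $j=1$, the trace is $\theta^2\langle\bar A+E,\bar A'+E'\rangle$. We have $\langle\bar A,\bar A'\rangle=2k_i+O(d^2)$, and the two mixed terms are bounded by $\mathcal R$. Since $\|d^{-1/2}A+d^{-1}N\|_F=\tilde O(\sqrt n)$, (5) gives

$$
|\langle E,E'\rangle|=\tilde O\big(k_i/d+\mathcal R+d\sqrt n+n/\sqrt d\big).
$$

For $j=2$, note that $\bar A\bar A'-AA'$ has entries $O(d^2/n)$. Lemma 1(b) therefore gives

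$$
\Delta\Delta'=\theta^2(AA'+\Psi),\qquad\|\Psi\|_{\max}=\tilde O(\sqrt d),\qquad\|\Psi\|_F=\tilde O(\sqrt{nd}+d^2). \tag{15}
$$

Also $\|\Delta\Delta'\|_F=\tilde O(\theta^2d\sqrt n)$ and $M\theta^4=\tilde O(d^{-2})$. Hence

$$
M\,\big|\operatorname{tr}\big((\Delta\Delta')^2\big)\big|=\tilde O\big(\mathcal R+d\sqrt n+n/\sqrt d\big).
$$

After multiplication by $M$, the terms with $j\ge3$ contribute $O(Mn\|\Delta\Delta'\|^3)=\tilde O(n/d)$.

Because $0<\delta<1/2$, the quantities $d^2$, $d\sqrt n$ and $n/\sqrt d$ are all smaller than $n$ by a power of $n$. Thus

$$
\sum_i-\frac{M_i}{2}\log\det(I-\Delta_i\Delta_i')\le(2+o(1))(r_1k_1+r_2k_2)\log n+\tilde O(\mathcal R)+o(n). \tag{16}
$$

Together with (12) and (14), this proves $\log J_k\le O(k\log n+n)$ for any choice of $\mathcal T_{\mathbf G}$.

**Step 4: The truncation.** Consider any subgraphs $F_i\subseteq\mathcal G_i$, identified with their adjacency matrices. Suppose that $F_i$ has $k_i$ edges and that their union has $k\ge k_0$ edges. Put

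$$
\bar r=(r_1k_1+r_2k_2)/k\in[\min_ir_i,\ r].
$$

Let $F_i^\flat$ be obtained from $F_i$ by setting all eigenvalues of modulus above $d^{3/4}$ to zero. Typicality gives $\|A^3\|_{\max}=\tilde O(d)$, so $\operatorname{tr}F_i^4\le\langle F_i,(A^{(i)})^3\rangle=\tilde O(k_id)$. Consequently,

$$
\|F_i^\flat\|\le d^{3/4},\qquad\|F^\flat_i\|_F^2\le2k_i,\qquad\|F_i-F_i^\flat\|_*\le d^{-9/4}\operatorname{tr}F_i^4=\tilde O(k_id^{-5/4}). \tag{17}
$$

Define

$$
T_F=-\frac12\sum_i\theta_i\sum_m(y_m^{(i)})^TF_i^\flat\,y_m^{(i)} .
$$

Suppose that the signals are independent centered Gaussians with covariances $I+o(1)$ in spectral norm. Since $\|\theta_iF_i^\flat\|=o(1)$, the determinant formula for a Gaussian quadratic form gives, for bounded real $\lambda$,

$$
\log\mathbb E\,e^{\lambda(T_F-\mathbb ET_F)}\le(1+o(1))\,\lambda^2\bar r\,k\log n. \tag{18}
$$

Let $\mathcal T_{\mathbf G}$ be the event that, for all such $(F_1,F_2)$,

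$$
T_F-\mathbb E[T_F\mid\mathbf G]\le2\sqrt{\bar r\beta}\;k\log n .
$$

By (18) with $\lambda=\sqrt{\beta/\bar r}$, each inequality fails with probability at most $n^{-(\beta-o(1))k}$. For each $k$ there are at most $3^k\binom{2nd}{k}\le(6e\,nd/k_0)^k$ choices. Both options for $(k_0,\beta)$ therefore give $\Pr(\mathcal T_{\mathbf G}\mid\mathbf G)\to1$.

**Step 5: The gain from truncation.** Now take $F_i=\mathcal G_i\cap\mathcal G_i'$, with $k\ge k_0$. The formula for $\Xi$ gives

$$
\Xi-\Gamma=\Delta'+\Delta\Delta'+\Delta'\Delta+R',\qquad\|R'\|=\tilde O(|\theta|d^{-1/2}),\qquad\|\Xi-\Gamma\|=\tilde O(|\theta|\sqrt d).
$$

By (17), replacing $F_i^\flat$ by $F_i$ changes $\langle F_i^\flat,\Xi-\Gamma\rangle$ by $o(|\theta|k_i)$. On the edges of $F_i$, the entries of $\Delta'$ equal $-\theta(1+o(1))$. The two products are controlled by (15) and by

$$
0\le\langle F_i,AA'\rangle\le\langle A,AA'\rangle=\langle N,A'\rangle .
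$$

It follows that

$$
\mathbb E_\Xi T_F-\mathbb E[T_F\mid\mathbf G]\ge(2\bar r-o(1))\,k\log n-\tilde O(\mathcal R).
$$

Apply (18) under $\Pr_\Xi$ with $\lambda=-(1-\sqrt{\beta/\bar r})_+$. Chernoff's bound yields

$$
\log\Pr\nolimits_\Xi(\mathcal T_{\mathbf G})\le-\big((\sqrt{\bar r}-\sqrt\beta)_+^2-o(1)\big)k\log n+\tilde O(\mathcal R).
$$

Combine this with (14) and (16), and use $\kappa_\beta(\bar r)\le\kappa_\beta(r)$:

$$
\log\mathbb E_{\mathbb Q}[\mathbb 1_{\mathcal T_{\mathbf G}}\Lambda_{\mathbf G}\Lambda_{\mathbf G'}]\le(\kappa_\beta(r)+o(1))\,k\log n+\tilde O(\mathcal R)+o(n).
$$

Finally, average over $\mathbf G$ and $\mathbf G'$. Hölder's inequality with exponent $\log n$, together with (12), gives

$$
\mathbb E\big[\mathbb 1\{k(\mathbf G,\mathbf G')=k\}\,e^{\tilde O(\mathcal R)}\big]\le\Pr\big(k(\mathbf G,\mathbf G')=k\big)^{1-1/\log n}\,e^{o(n)} .
$$

Substituting (11) proves (7). ∎

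## References

[1] H. Liu, A. Scaglione, and H.-T. Wai, "Blind graph matching using graph signals," arXiv:2306.15747, 2023.

[2] S. Umeyama, "An eigendecomposition approach to weighted graph matching problems," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 10, 1988.

[3] D. Cullina and N. Kiyavash, "Improved achievability and converse bounds for Erdős–Rényi graph matching," in *Proc. ACM SIGMETRICS*, 2016.

[4] Y. Wu, J. Xu, and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," arXiv:2102.00082, 2021.

[5] L. Ganassali, "Sharp threshold for alignment of graph databases with Gaussian weights," arXiv:2010.16295, 2020.

[6] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," arXiv:1608.03008, 2016.

[7] Y. Han, P. Rigollet, and G. Stepaniants, "Covariance alignment: from maximum likelihood estimation to Gromov–Wasserstein," arXiv:2311.13595, 2023.

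[8] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, 1997.

[9] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, 2004.

[10] S. D. Zhao, T. T. Cai, and H. Li, "Optimal detection of weak positive latent dependence between two sequences of multiple tests," *J. Multivariate Anal.*, vol. 160, 2017.

[11] Z. Hou and J. Liu, "Recovery thresholds for hidden weighted sparse graphs," arXiv:2606.14335, 2026.

[12] D. Cullina, N. Kiyavash, P. Mittal, and H. V. Poor, "Partial recovery of Erdős–Rényi graph alignment via $k$-core alignment," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 3, 2019.

[13] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," *Random Matrices Theory Appl.*, vol. 2, 2013.

[14] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

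[15] J. H. Kim, B. Sudakov, and V. H. Vu, "On the asymmetry of random regular graphs and random graphs," *Random Structures Algorithms*, vol. 21, 2002.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
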